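\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mdframed}
\usepackage[round]{natbib}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\Oc}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}

\title{Integral control of stable nonlinear plants\\ under a pointwise rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
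\maketitle

\begin{abstract}
We determine which constant references a stable multi-input multi-output nonlinear plant can track by means of a low-gain integrator followed by a static map. The plant has uniformly exponentially stable steady states, and its input must stay in a bounded, connected, open region. We construct one smooth static map that achieves tracking of every reference attained in this region at a point where the steady-state map has a surjective Jacobian. Tracking holds from every integrator state, provided that the plant starts near the corresponding steady state. The rank condition is also necessary for robust exponentially stable tracking at these steady states by a smooth controller of any finite order. No monotonicity, contraction, global right inverse or convexity is assumed. For a compact family of uncertain plants, a pointwise sign condition suffices, and a reset of the integrator prevents windup. For a two-link arm the controller covers the open annular workspace, which no integrator projected on a compact convex set can do from all its initial states.
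\end{abstract}

\section{Introduction}\label{sec1}

In the regulator problem with constant references and disturbances, the internal model principle \citep{Francis1975} calls for one integrator per regulated output. For stable linear plants, almost nothing else is needed. If the DC-gain has full row rank, then a low-gain integrator followed by a constant matrix solves the problem, and if it does not, then no controller does \citep{Davison1976,Morari1985}.

For stable multi-input multi-output (MIMO) nonlinear plants, the DC-gain is replaced by the steady-state input-output map $G$, and the matrix by a static map $\N$. The controller is
\begin{equation}\label{eq:intro}
 \dot u=k(r-y),\qquad v=\N(u),
\end{equation}
where $v$ is the plant input, $y\in\R^p$ its output and $r$ the reference. \citet{Desoer1985} proved tracking for small $k$ under strong monotonicity of the steady-state map. \citet{SP2021} obtained an exponentially stable equilibrium under the weaker assumption that the slow dynamics are contracting on an invariant convex set. Input constraints and windup were addressed by \citet{Guiver2017} for linear plants with input nonlinearities, and by \citet{LW2023} for single-input nonlinear plants. Our starting point is the MIMO design of \citet{LW2022}. They project the integrator on a compact convex set, assume that $G\circ\N$ is strongly monotone, and recommend taking for $\N$ a right inverse of $G$ when there is one. Projected integrators are also used by \citet{SP2022} in discrete time and by \citet{Vans2025} for passive infinite-dimensional plants, again with monotone steady-state maps.

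These conditions are much stronger than the rank condition. When imposed on the whole range of the integrator, they make the equilibrium unique, and this forces $G$ to have a continuous right inverse on the set of references. Simple mechanisms have no such inverse (Sect.~\ref{sec5}), and it may also fail to exist for processes with input multiplicity \citep{Koppel1982}. For such a process, \citet{Lovelett2022} analyze the local stability of integral control and point out that limit cycles are not excluded.

Our aim is to show that the linear theorem survives in the nonlinear setting. Suppose that the steady states of the plant are uniformly exponentially stable. Let $\Oc$ be a bounded, connected, open set of permitted inputs, and put
\begin{equation}\label{eq:Y}
 Y=\{G(v)\mid v\in\Oc,\ \operatorname{rank}DG(v)=p\}.
\end{equation}
Theorem~\ref{thm:main} provides a single smooth $\N:\R^p\to\Oc$ such that, for all small $k$, the controller \eqref{eq:intro} tracks every $r\in Y$. The integrator may start anywhere, as long as the plant starts near the corresponding steady state. Conversely, no smooth finite-dimensional controller achieves robust exponentially stable tracking of a reference outside $Y$ at a steady state with input in $\Oc$. Theorem~\ref{thm:robust} treats compact families of uncertain plants under a pointwise sign condition, and adds an anti-windup mechanism. The price of this generality is that the closed loop has many equilibria and that its transients may be long.

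The construction rests on one observation. Neglect the plant dynamics and let $\N(u)$ depend only on $\norm u$. At any instant when $\norm u^2$ is stationary, so is the error, and hence $\frac{\mathrm d^2}{\mathrm dt^2}\norm u^2=2k^2\norm{r-y}^2$. So, \emph{whatever $G$ is}, a trajectory that has begun to move outward never turns back. We use such radial pieces to carry the input along arbitrary paths in $\Oc$, even through singularities of $G$. Between them we place spherical ``walls'', each of which stops the integrator if the error can be cancelled near the current input. The main technical task is to retain the no-return property in the presence of the plant dynamics, uniformly in $r$. Standard singular perturbation theorems do not give this, since the slow system has continua of degenerate equilibria.

Related to this is the idea of sweeping through candidate controllers until one succeeds, which goes back to \citet{Nussbaum1983} and \citet{Martensson1985}; see also the nonlinear PI controllers of \citet{Ortega2002}. In those works the sweep is driven by the integral of a nonlinear function of the measured signals, and it compensates for ignorance of the plant. Here steady-state information is used in the design, and the only controller states are the $p$ linear integrators in \eqref{eq:intro}.

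Sect.~\ref{sec2} collects the facts about slowly varying systems that we need. Sect.~\ref{sec3} states the control objective and describes the maps $\N$. The main results are in Sect.~\ref{sec4}, and they are proved in Appendix~\ref{app}. Sect.~\ref{sec5} compares the design with projected integral control on an example.

\section{Background on slowly varying systems}\label{sec2}

\textbf{Notation.} Norms of vectors are Euclidean. For a real square matrix $M$ we write $\Re M=\frac12(M+M^\top)$. The subscripts in $f_x,f_v,h_x,h_v,E_v$ denote partial Jacobians.

We consider the plant
\begin{equation}\label{eq:P}
 \dot x=f(x,v,w),\qquad e=h(x,v,w),
\end{equation}
with state $x\in\R^n$, input $v$ in an open set $\V\subset\R^m$, and error $e\in\R^p$. The constant vector $w$ collects references, disturbances and parameters, and belongs to a compact set $W\subset\R^d$. We assume that $f$ is $C^2$ and $h$ is $C^1$ on $\R^n\times\V\times\R^d$. The \emph{operating region} $\Oc$ is a nonempty, bounded, connected, open set whose closure $V$ lies in $\V$.

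The following is the stability assumption of \citet{LW2022}, with the parameter $w$ added.

\begin{mdframed}
\begin{assum}\label{as1}
There are a continuous map $\Xi:\V\times W\to\R^n$ with $f(\Xi(v,w),v,w)=0$ and constants $\varepsilon_0,\lambda_0,M_0>0$ such that, for all constant $(v,w)\in\V\times W$, the inequality $\norm{x(0)-\Xi(v,w)}\le\varepsilon_0$ implies
\[
 \norm{x(t)-\Xi(v,w)}\le M_0\exp(-\lambda_0t)\norm{x(0)-\Xi(v,w)}\qquad\forall\,t\ge0.
\]
\end{assum}
\end{mdframed}

Under this assumption $A_0(v,w)=f_x(\Xi(v,w),v,w)$ is Hurwitz \citep[Ch.~4]{Khalil2002}. By the implicit function theorem, $\Xi$ is differentiable in $v$, with the jointly continuous derivative $-A_0^{-1}f_v$. Hence the \emph{steady-state error}
\[
 E(v,w)=h(\Xi(v,w),v,w)
\]
is continuous together with $E_v$. The next lemma is of a standard kind, see \citet[Sect.~9.6]{Khalil2002}.

\begin{lemma}\label{lem:slow}
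Under Assumption~\ref{as1} there are $\nu,T,\lambda,C_0>0$ with the following property. Let $w\in W$, let $v$ be a $V$-valued Lipschitz input with $\norm{\dot v}\le\nu$, and let $\norm{x(0)-\Xi(v(0),w)}\le\varepsilon_0$. Then $x$ exists as long as $v$ is defined and, with $z=\dot x$,
\[
 \norm x+\norm z+\norm e\le C_0 .
\]
Let $\Phi$ be the transition matrix of $A(t)=f_x(x(t),v(t),w)$. For $T\le t_0\le t$ we have $\norm{x(t)-\Xi(v(t),w)}\le\varepsilon_0$ and
\begin{gather}
 \norm{\Phi(t,t_0)}\le C_0\exp(-\lambda(t-t_0)),\label{eq:Phi}\\
 \norm{x(t)-\Xi(v(t),w)}+\norm{e(t)-E(v(t),w)}\le C_0\norm{z(t)},\label{eq:eta}\\
 \norm z_{L^j(t_0,t)}\le C_0\big(\norm{z(t_0)}+\norm{\dot v}_{L^j(t_0,t)}\big),\qquad j=1,2.\label{eq:z}
\end{gather}
\end{lemma}

\begin{proof}
Let $P(v,w)>0$ solve $A_0^\top P+PA_0=-I$. Then $P$, $P^{-1}$ and $\partial P/\partial v$ are bounded on $V\times W$. Put $\xi=x-\Xi(v,w)$. Choose $\varepsilon_1\in(0,\varepsilon_0]$ so that, on $V\times W$,
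\[
 \norm\xi\le\varepsilon_1\quad\Longrightarrow\quad\norm{f_x(x,v,w)-A_0}\le\min\Big\{\frac1{8\norm P},\frac1{2\norm{A_0^{-1}}}\Big\}.
\]
While $\norm\xi\le\varepsilon_1$ we have $\norm\xi\le2\norm{A_0^{-1}}\norm z$, which gives \eqref{eq:eta}. For small $\nu$ we also have, with a constant $C$,
\[
 \tfrac{\mathrm d}{\mathrm dt}\,\xi^\top P\xi\le-\tfrac12\norm\xi^2+C\nu\norm\xi,\qquad
 \tfrac{\mathrm d}{\mathrm dt}\,\zeta^\top P\zeta\le-\tfrac12\norm\zeta^2\quad\text{if }\dot\zeta=A(t)\zeta .
\]
The second inequality gives \eqref{eq:Phi}. By the first, there is $\varepsilon_2>0$ such that, for all small $\nu$, a solution that once satisfies $\norm\xi\le\varepsilon_2$ satisfies $\norm\xi\le\varepsilon_1$ ever after.

Choose $T$ with $M_0\exp(-\lambda_0T)\varepsilon_0\le\varepsilon_2/2$. By Gronwall's inequality, on $[0,T]$ the state $x$ is uniformly $O(\nu)$-close to the response to the constant input $v(0)$. Thus $\norm{\xi(T)}\le\varepsilon_2$ for small $\nu$, and $x$ stays in a fixed compact set. Finally, \eqref{eq:z} follows from $\dot z=A(t)z+f_v\dot v$, \eqref{eq:Phi} and Young's convolution inequality, after enlarging $C_0$.
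\end{proof}

\section{Problem formulation}\label{sec3}

From now on Assumption~\ref{as1} is in force. For $\N\in C^\infty(\R^p;\Oc)$ and $k>0$, the closed-loop system is
\begin{equation}\label{eq:cl}
 \dot x=f(x,v,w),\qquad \dot u=k\,h(x,v,w),\qquad v=\N(u).
\end{equation}
The constraint $v(t)\in\Oc$ holds at all times, and $e=0$ at every equilibrium. We call a solution \emph{admissible} if its initial state satisfies
\[
 \norm{x_0-\Xi(\N(u_0),w)}\le\varepsilon_0 .
\]
There is no restriction on $u_0\in\R^p$.

\begin{definition}\label{def:reg}
The system \eqref{eq:cl} is \emph{regulated at $w$} if the following hold.
\begin{enumerate}
\item[(R1)] Every admissible solution is defined and bounded on $[0,\infty)$, has $e\in L^2$, and satisfies
\[
 e(t)\to0,\qquad v(t)\to v_\infty,\qquad x(t)\to\Xi(v_\infty,w)
\]
for some $v_\infty\in\Oc$, which may depend on the solution.
\item[(R2)] There is a locally exponentially stable equilibrium of the form $(\Xi(\N(u_*),w),u_*)$.
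\end{enumerate}
\end{definition}

The \emph{tracking problem} is the special case
\begin{equation}\label{eq:track}
 \dot x=f_0(x,v),\qquad y=g(x),\qquad e=r-y,\qquad w=r.
\end{equation}
Here $\Xi=\Xi(v)$ does not depend on $r$, and $E(v,r)=r-G(v)$ with $G=g\circ\Xi$.

\begin{proposition}\label{prop:wp}
Suppose that
\begin{equation}\label{eq:wp}
 kC_0\sup_u\norm{D\N(u)}\le\nu/2 .
\end{equation}
Then every admissible solution of \eqref{eq:cl} is defined on $[0,\infty)$ and satisfies the conclusions of Lemma~\ref{lem:slow}.
\end{proposition}

\begin{proof}
We have $\dot v=kD\N(u)e$ and $\norm{e(0)}\le C_0$. As long as $\norm{\dot v}\le\nu$, Lemma~\ref{lem:slow} gives $\norm e\le C_0$, hence $\norm{\dot v}\le\nu/2$. By continuity this bound is never lost. So $x$ is bounded and $u$ grows at most linearly.
\end{proof}

We now describe the maps $\N$. They are assembled from local data of the following kind.

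\begin{definition}\label{def:chart}
A \emph{chart} is a pair $(\bar v,K)\in\R^m\times\R^{m\times p}$, together with constants $0<\mu\le\Lambda$ and vectors $a=a(w)\in\R^p$, such that for all $w\in W$ and $\norm b\le2$ we have $\bar v+Kb\in\Oc$ and
\begin{equation}\label{eq:chart}
 \ip{E(\bar v+Kb,w)}{a-b}\ge\mu\norm{a-b}^2,\qquad
 \norm{E(\bar v+Kb,w)}\le\Lambda\norm{a-b}.
\end{equation}
The chart \emph{captures} $w$ if $0<\norm{a(w)}\le1$.
\end{definition}

The vector $a(w)$ may lie far outside the ball $\norm b\le2$, in which case the error has no zero on the chart. It is used only in the analysis. Small charts will be obtained by linearization (Lemma~\ref{lem:chart}).

Fix $\sigma>0$, consider only charts with $\mu/\Lambda\ge\sigma$, and put
\[
 \Gamma=8+3/\sigma,\qquad S=\{u\in\R^p\mid 1/\Gamma\le\norm u\le\Gamma^2\}.
\]
Fix $\chi\in C^\infty(\R)$ that vanishes outside $(1,8)$, equals $2$ on $[2,7]$, and has $\chi'>0$ on $(1,2)$ and $\chi'<0$ on $(7,8)$. Define
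\[
 \psi(u)=\int_0^{\norm u}\chi(s)\dd s,\qquad\text{so that}\qquad\nabla\psi(u)=\chi(\norm u)\frac u{\norm u}.
\]
A \emph{profile} is a map $\M:S\to\Oc$ of one of the following two types.
\begin{itemize}
\item The \emph{wall} of a chart $(\bar v,K)$ is $\M(u)=\bar v+K\nabla\psi(u)$.
\item A \emph{passage} is $\M(u)=c(\norm u^2/2)$, where the path $c\in C^\infty(\R;\Oc)$ is constant on $(-\infty,1]$ and on $[2,\infty)$. Nothing is assumed about $E$ along $c$, and $c$ may be constant.
\end{itemize}
A profile takes a constant \emph{inner value} for $\norm u\le1$ and a constant \emph{outer value} for $\norm u\ge\Gamma$. Since $\Oc$ is open and connected, any two of its points are the inner and outer values of a passage.

Let $\M_1,\M_2,\dots$ be profiles such that the outer value of each is the inner value of the next. Put $\rho_i=\Gamma^{2i-2}$ and $Z_i=\rho_iS$ for $i\ge1$. Let $Z_0$ be the closed unit ball, and $\rho_0=1$. We define
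\begin{equation}\label{eq:N}
 \N(u)=\M_i(u/\rho_i)\quad\text{for }u\in Z_i,\ i\ge1,
\end{equation}
and we let $\N$ equal the inner value of $\M_1$ on $Z_0$. The zones $Z_i$ cover $\R^p$, and only consecutive ones meet. On
\[
 Z_{i-1}\cap Z_i=\{\rho_i/\Gamma\le\norm u\le\rho_i\}
\]
both definitions give the same constant. Hence $\N\in C^\infty(\R^p;\Oc)$.

\section{Closed-loop stability analysis}\label{sec4}

We begin with the tracking problem, where the answer is exact.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:track} under Assumption~\ref{as1}, with an operating region $\Oc$ as in Sect.~\ref{sec2}. Let $Y$ be given by \eqref{eq:Y}.
\begin{enumerate}
\item[(a)] There are $\N\in C^\infty(\R^p;\Oc)$, with bounded derivative, and $\kappa>0$ such that \eqref{eq:cl} is regulated at every $r\in Y$, for every $k\in(0,\kappa]$.
\item[(b)] If $p\ge2$, then for this $\N$ there is a set $Y_0$ of measure zero with the following property. For $r\in Y\setminus Y_0$ and $k\in(0,\kappa]$, every admissible solution converges exponentially to an equilibrium. For almost every admissible initial state, this equilibrium is exponentially stable.
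\item[(c)] Conversely, consider any finite-dimensional $C^1$ controller $\dot\zeta=F_1(\zeta,x,r)$, $v=F_2(\zeta,x,r)$. Suppose that for $r=r_0$ the closed loop has an exponentially stable equilibrium with input $v_0\in\Oc$ and plant state $\Xi(v_0)$. Suppose also that $y(t)\to r$ whenever $r$ is near $r_0$ and the initial state is near this equilibrium. Then $r_0\in Y$.
\end{enumerate}
\end{theorem}

If $m=p$, then by Sard's theorem $Y$ contains almost every point of $G(\Oc)$. For a linear plant, $Y=G(\Oc)$ if the DC-gain is onto and $Y$ is empty otherwise, in agreement with \citet{Davison1976}.

\begin{remark}\label{rmk:unique}
Multiple equilibria cannot be avoided in general. Suppose that, for some $\N$ and every $r\in Y$, the equation $G(\N(u))=r$ has exactly one solution $u_r$, and that (R2) holds. By the implicit function theorem $u_r$ is continuous in $r$. Then $r\mapsto\N(u_r)$ is a continuous right inverse of $G$ on $Y$, and such a map need not exist (Sect.~\ref{sec5}).
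\end{remark}

We return to the general plant \eqref{eq:P}. The Jacobian at an operating point is now uncertain, so we ask for a common control direction there.

\begin{mdframed}
\begin{assum}\label{as2}
For each $w_0\in W$ there are $\bar v\in\Oc$ and $K\in\R^{m\times p}$ such that
\begin{equation}\label{eq:as2}
 E(\bar v,w_0)=0,\qquad\Re\big(E_v(\bar v,w)K\big)<0\quad\text{for all }w\in W\text{ with }E(\bar v,w)=0 .
\end{equation}
\end{assum}
\end{mdframed}

\begin{remark}
The pairs $(\bar v,K)$ for different $w_0$ need not be related in any way. In the tracking problem, Assumption~\ref{as2} says exactly that $W\subset Y$. It also follows from the usual monotonicity hypothesis. Indeed, let $\N_0$ be a $C^1$ map from an open subset of $\R^p$ to $\Oc$ such that, for each $w$, the map $-E(\N_0(\cdot),w)$ is strongly monotone and has a zero $u_w$. Then one can take $\bar v=\N_0(u_{w_0})$ and $K=D\N_0(u_{w_0})$. We do not claim that Assumption~\ref{as2} is necessary for general families.
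\end{remark}

\begin{theorem}\label{thm:robust}
Let \eqref{eq:P} satisfy Assumptions~\ref{as1} and~\ref{as2}. There are $\N\in C^\infty(\R^p;\Oc)$ and $\kappa,C,R,\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For $k\in(0,\kappa]$, the system \eqref{eq:cl} is regulated at every $w\in W$, and its admissible solutions satisfy $k\int_0^\infty\norm e^2\dd t\le C(1+\norm{u_0})$.
\item[(b)] Modify \eqref{eq:cl} by resetting $u$ to $0$ whenever $\norm u$ reaches $R$. For $k\in(0,\kappa]$ and $w\in W$, every admissible solution with $\norm{u_0}<R$ has at most one reset, has a $C^1$ input $v$, has the properties listed in {\rm(R1)}, and satisfies
\begin{equation}\label{eq:aw}
 k\int_0^\infty\norm e^2\dd t\le C .
\end{equation}
\item[(c)] Consider any other plant of the form \eqref{eq:P}, of any state dimension, that satisfies Assumption~\ref{as1}. If its steady-state error $\tilde E$ obeys $\norm{\tilde E-E}+\norm{\tilde E_v-E_v}\le\varepsilon$ on $V\times W$, then (a) and (b) hold for it with the same $\N$ and $R$, and possibly different $\kappa$ and $C$.
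\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app}.

\begin{remark}
Part (b) is an anti-windup property. In the tracking problem, let $r$ be any piecewise continuous signal with a given bound, feasible or not. If $k$ is small enough for this bound, the proof of Proposition~\ref{prop:wp} gives $\norm{\dot v}\le\nu$, so the state is admissible at every time $t\ge T$. If $r$ settles at such a time to a value in $W$, then \eqref{eq:aw} bounds the remaining error, however long $r$ had been infeasible.
\end{remark}

\begin{remark}
A proportional term can be included. Consider \eqref{eq:track} with $g\in C^2$ and the PI controller $\dot u_I=ke$, $v=\N(u_I+\tau_pke)$, where $\tau_p\ge0$ is fixed. In the variable $u=u_I+\tau_pke$ this is \eqref{eq:cl} with $h=r-g-\tau_pDg\,f_0$, whose steady-state error is again $r-G$. The proofs of Theorem~\ref{thm:main}(a),(b) use \eqref{eq:track} only through this formula for $E$. So these statements remain true, with $\N$ and $\kappa$ depending on $\tau_p$.
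\end{remark}

\section{Position regulation for a two-link arm}\label{sec5}

\subsection{Description of the model}

Take a planar arm with links of lengths $2$ and $1$, whose joint angles are driven by position servos. Identifying $\R^2$ with $\mathbb C$, the model is
\[
 \dot x=v-x,\qquad y=2\exp(\mathrm ix_1)+\exp(\mathrm i(x_1+x_2)),\qquad\V=\R^2 .
\]
We impose the joint limits $\Oc=(-4,4)\times(0,\pi)$. Assumption~\ref{as1} holds with $\Xi(v)=v$ and any $\varepsilon_0$. We have $|G(v)|^2=5+4\cos v_2$ and $\det DG(v)=2\sin v_2$, so
\[
 Y=\{r\mid1<|r|<3\}.
\]
By Theorem~\ref{thm:main}, one controller of the form \eqref{eq:intro} brings the tip to every point of this open annulus, from every integrator state and within the joint limits.

There is no continuous right inverse of $G$ on the circle $|r|=2$. Along such an inverse $v_2$ would be constant, and $v_1$ would then yield a continuous branch of $\arg r$ on the circle.

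\subsection{Comparison with projected integral control}

The integral controller of \citet{LW2022} is
\begin{equation}\label{eq:proj}
 \dot u=\Pi_U(u,k(r-y)),\qquad v=\N(u).
\end{equation}
Here $U\subset\R^p$ is nonempty, compact and convex, and $\Pi_U(u,\cdot)$ is the projection on the tangent cone of $U$ at $u$. Even without monotonicity, the references tracked by \eqref{eq:proj} cannot surround an infeasible point.

\begin{proposition}\label{prop:holes}
Let $p\ge2$, let $\N:U\to\V$ be continuous, and let $Y_1\subset\R^p$ be compact. Suppose that, for all $r\in Y_1$ and $u_0\in U$, every solution of \eqref{eq:track}, \eqref{eq:proj} starting at $(\Xi(\N(u_0)),u_0)$ satisfies $y(t)\to r$. Then every bounded component of $\R^p\setminus Y_1$ is contained in $G(\N(U))$.
\end{proposition}

\begin{proof}
Let $P_U$ be the nearest-point projection on $U$. We use the normal map \citep{Robinson1992}
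\[
 \Psi(\zeta)=G(\N(P_U\zeta))+\zeta-P_U\zeta .
\]
Let $\zeta\notin U$, $u_0=P_U\zeta$ and $r=\Psi(\zeta)$. Then $r-G(\N(u_0))=\zeta-u_0$ is a nonzero outward normal to $U$ at $u_0$. So $(\Xi(\N(u_0)),u_0)$ is an equilibrium with nonzero error, and $r\notin Y_1$.

Thus $\Psi(\R^p\setminus U)$ misses $Y_1$. This set is connected because $p\ge2$, and it is unbounded because $\Psi(\zeta)-\zeta$ is bounded. Hence it lies in the unbounded component of $\R^p\setminus Y_1$. By Brouwer's theorem, a bounded continuous perturbation of the identity is onto. So the bounded components lie in $\Psi(U)=G(\N(U))$.
\end{proof}

For the arm we have $0\notin G(\V)$. Therefore no choice of $U$, $\N$ and $k$ in \eqref{eq:proj} tracks all the points of the circle $|r|=2$ from all integrator states. The resetting integrator of Theorem~\ref{thm:robust}(b) also keeps $u$ in a ball, and it tracks any prescribed compact subset of the annulus.

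\begin{remark}
Input multiplicity is covered in the same way. Let $\dot x=v-x$, $y=(x_1^3-x_1x_2,\,x_2)$ and $\Oc=(-2,2)^2$. The segment $[-1,1]\times\{1\}$ lies in $Y$, because $v_1^3-v_1=r_1$ has a simple root in $(-2,2)$ whenever $|r_1|\le1$. A continuous choice of root would be injective in $r_1$ and would take all values in $[-1,1]$, an interval on which the cubic is not injective. So $G$ has no continuous right inverse on this segment, while Theorems~\ref{thm:main} and~\ref{thm:robust} apply.
\end{remark}

\section{Conclusions}

For nonlinear plants with uniformly exponentially stable steady states, a low-gain integrator followed by one smooth static map tracks every constant reference that meets the pointwise rank condition in a bounded connected operating region, provided that the plant starts near a steady state corresponding to the initial input. This condition is necessary for robust exponentially stable tracking at those steady states. Compact families of uncertain plants are regulated without windup under a pointwise sign condition. These results concern solvability. The radii $\rho_i$ grow geometrically, and we have not tried to make the transients short.

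\appendix
\section{Proof of Theorems \ref{thm:main} and \ref{thm:robust}}\label{app}

\emph{Step 1: Existence of charts.}

\begin{lemma}\label{lem:chart}
Suppose that \eqref{eq:as2} holds for some $w_0\in W$, $\bar v\in\Oc$ and $K$. Then there are two charts and a neighborhood of $w_0$ in $W$, each point of which is captured by one of them. The same pairs, constants and neighborhood work for all $\tilde E$ close enough to $E$ in the sense of Theorem~\ref{thm:robust}(c). If $E=r-G$, the charts can be chosen with $\mu/\Lambda=1/6$.
\end{lemma}

\begin{proof}
Put $\varphi_w(b)=E(\bar v+Kb,w)$. On the compact set $\{w\mid\varphi_w(0)=0\}$ we have $\Re D\varphi_w(0)\le-2\mu_0I$ for some $\mu_0>0$. By continuity and compactness, there are $\delta_0>0$ and $\Lambda_0\ge2\mu_0$ such that, for $\norm b\le\delta_0$ and $w\in W$, we have $\bar v+Kb\in\Oc$, $\norm{D\varphi_w(b)}<\Lambda_0$, and
\[
 \norm{\varphi_w(0)}\le2\mu_0\delta_0\quad\Longrightarrow\quad\Re D\varphi_w(b)\le-\tfrac32\mu_0I .
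\]
We shall only use the weaker statements
\begin{equation}\label{eq:loc}
 \norm{D\varphi_w(b)}\le\Lambda_0,\qquad
 \norm{\varphi_w(0)}\le\mu_0\delta_0\ \Longrightarrow\ \Re D\varphi_w(b)\le-\mu_0I ,
\end{equation}
which remain true for nearby $\tilde E$. If $E=r-G$, we take for $K$ a right inverse of $DG(\bar v)$, and $\mu_0=1/2$, $\Lambda_0=2$.

Let $\delta=\mu_0\delta_0/(15\Lambda_0)$. We claim that for each $w$ there is $a'$ such that, for $\norm b\le3\delta$,
\begin{equation}\label{eq:aprime}
 \ip{\varphi_w(b)}{a'-b}\ge\mu_0\norm{a'-b}^2,\qquad\norm{\varphi_w(b)}\le\tfrac32\Lambda_0\norm{a'-b}.
\end{equation}
Suppose first that $\norm{\varphi_w(0)}\le\mu_0\delta_0$. Then $\ip{\varphi_w(b)}b\le\norm{\varphi_w(0)}\norm b-\mu_0\norm b^2$ for $\norm b\le\delta_0$, and this is nonpositive on the sphere $\norm b=\delta_0$. By Brouwer's theorem $\varphi_w$ has a zero $a'$ in this ball, and $\norm{a'}\le\norm{\varphi_w(0)}/\mu_0$. Integrating \eqref{eq:loc} from $a'$ to $b$ gives \eqref{eq:aprime}. Otherwise, take $a'=\varphi_w(0)/\Lambda_0$. Then $\norm{a'-b}\ge12\delta$ and
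\[
 \norm{\varphi_w(b)-\Lambda_0(a'-b)}\le2\Lambda_0\norm b\le\tfrac12\Lambda_0\norm{a'-b},
\]
which again gives \eqref{eq:aprime}.

Fix $b_0$ with $\norm{b_0}=1/2$. By \eqref{eq:aprime}, the pairs $(\bar v,\delta K)$ and $(\bar v+\delta Kb_0,\delta K)$ are charts with $\mu=\delta\mu_0$ and $\Lambda=\frac32\delta\Lambda_0$. Their vectors $a$ are $a'/\delta$ and $a'/\delta-b_0$. If $\norm{\varphi_w(0)}\le\mu_0\delta/2$, these vectors have norm at most $1$ and are not both zero. So the neighborhood $\{w\mid\norm{E(\bar v,w)}<\mu_0\delta/4\}$ works for $E$ and for nearby $\tilde E$.
\end{proof}

\emph{Conventions for Steps 2 and 3.} We consider a solution that satisfies the conclusions of Lemma~\ref{lem:slow}, during a time interval in $[T,\infty)$ on which $u\in Z_i$. We rename $u/\rho_i$ as $u$ and $k/\rho_i$ as $k$, so that
\[
 \dot u=ke,\qquad v=\M(u),\qquad u\in S,\qquad\text{where }\M=\M_i .
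\]
The letter $C$ denotes constants that depend only on the plant, $V$, $W$, $\Gamma$ and the profile. They do not depend on $k$, $w$, $\rho_i$, the solution or the time interval. ``Small $k$'' means $k\le\kappa(\M)$, where $\kappa(\M)>0$ has the same dependence. We always take $\kappa(\M)$ so small that
\begin{equation}\label{eq:kM}
 \kappa(\M)\,C_0\max_S\norm{D\M}\le\nu/2 .
\end{equation}
We say that the solution \emph{enters from inside} at time $t_1$ if, for some $t_0\in[T,t_1)$,
\begin{equation}\label{eq:enter}
 \norm{u(t_0)}=1/\Gamma,\qquad\norm{u(t_1)}=1,\qquad 1/\Gamma\le\norm u\le1\ \text{ on }[t_0,t_1].
\end{equation}

\medskip
\emph{Step 2: Motion in a passage.}

\begin{lemma}\label{lem:pass}
Let $\M$ be a passage and let $k$ be small. Put $\theta=\norm u^2/2$.
\begin{enumerate}
\item[(i)] If $u\in S$ on $[t_0,t_1]$, then $\int_{t_0}^{t_1}\big(|\dot\theta|+k\norm e^2\big)\dd t\le C$.
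\item[(ii)] After entering from inside, and while it remains in $S$, the solution does not return to $\norm u=1/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\in S$ on $[t_0,t_1]$. Put $q=\ip ue$, so that $\dot\theta=kq$ and $\dot v=kq\,c'(\theta)$. Differentiating $z=f(x,v,w)$ and $q$ gives
\[
 \dot z=A(t)z+kqB,\qquad\dot q=k\norm e^2+\ip\beta z+k\alpha q ,
\]
where $B=f_vc'$, $\beta=h_x^\top u$ and $\alpha=\ip u{h_vc'}$ are continuous and bounded by $C$.

We remove the term $\ip\beta z$ exactly, by a change of variable of the type introduced by \citet{Chang1972}. Let $\omega(t)\in\R^n$ solve
\[
 -\dot\omega=A(t)^\top\omega+\beta-k\tilde\alpha\,\omega,\qquad\omega(t_1)=0,\qquad\text{where }\tilde\alpha=\alpha+\ip\omega B .
\]
Then $\omega(t)=\int_t^{t_1}\Phi(\tau,t)^\top(\beta-k\tilde\alpha\omega)(\tau)\dd\tau$. By \eqref{eq:Phi}, the function $\Omega(t)=\max_{[t,t_1]}\norm\omega$ satisfies $\Omega\le C_1(1+k\Omega+k\Omega^2)$, with $C_1$ independent of the interval. For small $k$ this excludes the value $\Omega=2C_1$. Since $\Omega(t_1)=0$, the function $\omega$ exists on $[t_0,t_1]$, and $\norm\omega+|\tilde\alpha|\le C$. Direct substitution shows that $\ell=q+\ip\omega z$ satisfies
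\begin{equation}\label{eq:ell}
 \dot\ell=k\norm e^2+k\tilde\alpha\,\ell .
\end{equation}
Thus $\ell\exp(-k\int\tilde\alpha)$ is nondecreasing. So there is $t_*\in[t_0,t_1]$ with $\ell\le0$ on $[t_0,t_*)$ and $\ell\ge0$ on $(t_*,t_1]$.

Integrating over $[t_0,t_1]$, put $I_1=k\int|q|=\int|\dot\theta|$ and $I_2=k\int|q-\ell|$. By \eqref{eq:z},
\[
 I_2\le Ck\norm z_{L^1}\le Ck(1+I_1).
\]
The sign pattern of $\ell$ gives
\[
 k\int|\ell|=k\int_{t_*}^{t_1}\ell-k\int_{t_0}^{t_*}\ell\le\theta(t_1)+\theta(t_0)-2\theta(t_*)+I_2\le C+I_2 .
\]
Hence $I_1\le C+2I_2\le C+Ck(1+I_1)$. For small $k$ we obtain $I_1\le C$, $I_2\le Ck$ and $k\int|\ell|\le C$. Since $\ell$ is bounded by $C$, integration of \eqref{eq:ell} gives $k\int\norm e^2\le C$. This proves (i).

For $t\le t_*$ we have $\theta(t)-\theta(t_0)\le k\int_{t_0}^t\ell+I_2\le Ck$. For $t\ge t_*$ we have likewise $\theta(t)-\theta(t_1)\le Ck$. Therefore
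\[
 \max_{[t_0,t_1]}\theta\le\max\{\theta(t_0),\theta(t_1)\}+Ck .
\]
An excursion in $S$ from $\norm u=1/\Gamma$ to $\norm u=1$ and back would give $1\le\Gamma^{-2}+Ck$. This is false for small $k$, which proves (ii).
\end{proof}

For constant passages we have $c'=0$, so the constants do not depend on the value of $c$. The proof of (i) also applies in $Z_0$. Let $\kappa_0$ be a common threshold for $Z_0$ and all constant passages, reduced so that
\begin{equation}\label{eq:k0}
 \kappa_0C_0T<1/\Gamma .
\end{equation}
We take $\kappa(\M)=\kappa_0$ for every constant passage.

\medskip
\emph{Step 3: Motion in a wall.}

\begin{lemma}\label{lem:wall}
Let $\M$ be the wall of a chart $(\bar v,K)$ and let $k$ be small. Put $a=a(w)$ and $b=\nabla\psi(u)$.
\begin{enumerate}
\item[(i)] If $u\in S$ on $[t_0,t_1]$, then $k\int_{t_0}^{t_1}\big(\norm{b-a}^2+\norm e^2\big)\dd t\le C$.
\item[(ii)] After entering from inside, and while it remains in $S$, the solution does not return to $\norm u=1/\Gamma$. If $\norm a\le1$, it also never reaches $\norm u=7$, so it stays in the interior of $S$ forever.
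\item[(iii)] If $\nabla\psi(u_*)=a$ and $0<\norm a<2$, then $(\Xi(\bar v+Ka,w),u_*)$ is a hyperbolic equilibrium. It is exponentially stable if $\norm{u_*}<2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $b=0$ in \eqref{eq:chart} gives $\norm a\le\norm{E(\bar v,w)}/\mu\le C$. We use
\[
 L(u)=\psi(u)-\ip au .
\]
For convex $\psi$ this is the Lyapunov function of mirror descent \citep{NY1983}; compare also \citet[Remark~3.2]{SP2021}.

(i) Let $\eta=e-E(v,w)$ and $X=\norm{b-a}_{L^2}$, with all norms over $[t_0,t_1]$. By \eqref{eq:chart}, $\norm e_{L^2}\le\Lambda X+\norm\eta_{L^2}$. By \eqref{eq:eta}, \eqref{eq:z} and $\norm{\dot v}\le Ck\norm e$, we have $\norm\eta_{L^2}\le C\norm{z(t_0)}+Ck\norm e_{L^2}$. Thus, for small $k$,
\[
 \norm\eta_{L^2}\le C\norm{z(t_0)}+CkX .
\]
Moreover $\dot L=k\ip{b-a}e\le-k\mu\norm{b-a}^2+k\norm{b-a}\norm\eta$. Integration and Young's inequality give, for small $k$,
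\begin{equation}\label{eq:L}
 L(u(t_1))+\tfrac12k\mu X^2\le L(u(t_0))+Ck\norm{z(t_0)}^2 .
\end{equation}
Since $|L|\le C$ on $S$, (i) follows.

(ii) The error term in \eqref{eq:L} must be compared with $\norm a$, which may be arbitrarily small. We use the fact that the plant has a long time to settle when $a$ is small. Let $t_0,t_1$ be as in \eqref{eq:enter}, $\Delta=t_1-t_0$ and $E_0=E(\bar v,w)$. On $[t_0,t_1]$ we have $v=\bar v$, so \eqref{eq:Phi} gives $\norm{z(t)}\le C\exp(-\lambda(t-t_0))$. By \eqref{eq:eta},
\[
 \norm{u(t_1)-u(t_0)-k\Delta E_0}\le Ck,\qquad\text{so}\qquad k\Delta\norm{E_0}\ge1-1/\Gamma-Ck\ge1/2 .
\]
Since $\norm{E_0}\le\Lambda\norm a$, it follows that $a\ne0$ and
\begin{equation}\label{eq:settled}
 \norm{z(t_1)}\le C\exp(-\lambda\Delta)\le C/\Delta\le Ck\norm a .
\end{equation}
By \eqref{eq:chart}, $\ip a{E_0}\ge\mu\norm a^2\ge\sigma\norm a\norm{E_0}$. Using $\sigma(\Gamma-1)\ge3$, we get
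\[
 \ip a{u(t_1)}\ge\norm a\big(-1/\Gamma+\sigma(1-1/\Gamma)-Ck\big)\ge\norm a\,(2/\Gamma-Ck).
\]
Now let $u\in S$ on $[t_1,t]$. Apply \eqref{eq:L} on this interval, with $\psi(u(t_1))=0$ and \eqref{eq:settled}. For small $k$,
\[
 L(u(t))\le-\norm a\,(2/\Gamma-Ck)+Ck^3\norm a^2<-\norm a/\Gamma .
\]
On $\norm u=1/\Gamma$ we have $L\ge-\norm a/\Gamma$. On $\norm u=7$ we have $L\ge10-7\norm a$, which is positive if $\norm a\le1$. This proves (ii).

(iii) By \eqref{eq:chart}, $E(\bar v+Ka,w)=0$, so the point is an equilibrium. The Hessian $H=\nabla^2\psi(u_*)$ has the radial eigenvalue $\chi'(\norm{u_*})$, and its other eigenvalues equal $\chi(\norm{u_*})/\norm{u_*}$. Since $0<\chi(\norm{u_*})<2$, the matrix $H$ is invertible, and $H>0$ if $\norm{u_*}<2$.

Let $Q(s)=\big(h_x(sI-A_0)^{-1}f_v+h_v\big)K$, with the Jacobians evaluated at the equilibrium. By compactness of $V\times W$ and the resolvent identity, $\norm{Q(s)}\le C$ and $\norm{Q(s)-Q(0)}\le C|s|$ for $\Re s\ge0$. Letting $b\to a$ in \eqref{eq:chart} shows that $\Re Q(0)=\Re(E_vK)\le-\mu I$.

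Suppose that the linearized closed loop has an eigenvalue $s$ with $\Re s\ge0$. As $A_0$ is Hurwitz, the $u$-component $\zeta$ of an eigenvector is nonzero, and $s\zeta=kQ(s)H\zeta$. Hence $|s|\le Ck$, and for small $k$,
\[
 (\Re s)\,\zeta^*H\zeta=k\Re\big[(H\zeta)^*Q(s)H\zeta\big]\le-k(\mu-Ck)\norm{H\zeta}^2<0 .
\]
This excludes $\Re s=0$. If $H>0$, it also excludes $\Re s>0$.
\end{proof}

\emph{Step 4: Global behavior.} We return to the unscaled variables.

\begin{proposition}\label{prop:global}
Let $\N$ be given by \eqref{eq:N}. Suppose that $k\le\kappa_0$ and $k/\rho_i\le\kappa(\M_i)$ for all $i\ge1$. If infinitely many of the $\M_i$ are walls of charts that capture $w$, then \eqref{eq:cl} is regulated at $w$.
\end{proposition}

\begin{proof}
By \eqref{eq:kM}, condition \eqref{eq:wp} holds. Take an admissible solution and any $t'\ge T$. We assign a zone index to the solution from time $t'$ on. The first index is $i_0=0$ if $\norm{u(t')}\le1/\Gamma$. Otherwise it is the $i_0\ge1$ for which
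\[
 \rho_{i_0}/\Gamma<\norm{u(t')}\le\rho_{i_0+1}/\Gamma .
\]
The index $i$ is kept until $u$ reaches the boundary of $Z_i$. It then becomes $i+1$ if $\norm u=\rho_{i+1}$, and $i-1$ if $i\ge1$ and $\norm u=\rho_i/\Gamma$. Each stay with index $i$ begins at an interior point of $Z_i$ at which $\norm u\le\rho_{i+1}/\Gamma$.

Consequently, before the index rises from $i-1$ to $i$, the solution crosses the whole shell $Z_{i-1}\cap Z_i$. It therefore enters $Z_i$ from inside, in the sense of \eqref{eq:enter}. By Lemmas~\ref{lem:pass}(ii) and~\ref{lem:wall}(ii), a rise of the index is never followed by a fall. So the sequence of indices first decreases and then increases, and takes each value at most twice.

Let $i_1>i_0$ be the index of a wall that captures $w$. If the index reaches $i_1$, it does so by a rise, and by Lemma~\ref{lem:wall}(ii) it never changes again. Hence the sequence of indices is finite and bounded by $i_1$, and $u$ is bounded. Part (i) of the two lemmas, applied with the gains $k/\rho_i$, gives
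\begin{equation}\label{eq:sum}
 k\int_{t'}^\infty\norm e^2\dd t\le2\sum_{i=0}^{i_1}C^{(i)}\rho_i ,
\end{equation}
where $C^{(i)}$ is the constant belonging to the profile of $Z_i$.

The derivative $\dot e=h_xz+h_v\dot v$ is bounded, so $e\to0$ by Barbalat's lemma. Then $\dot v\to0$, and $z\to0$ by \eqref{eq:Phi}. Consider the last zone. If it is $Z_0$, then $v$ is eventually constant. If it is a passage, then $\theta$ has finite variation and so converges. If it is a wall, then $b-a$ is in $L^2$ and has a bounded derivative, so $b\to a$. In all cases $v$ converges to some $v_\infty\in\Oc$, and $x\to\Xi(v_\infty,w)$ by \eqref{eq:eta}. This is (R1).

For (R2), take a wall that captures $w$, and $s_*\in(1,2)$ with $\chi(s_*)=\norm a$. Lemma~\ref{lem:wall}(iii) applies to the scaled point $u_*=s_*a/\norm a$.
\end{proof}

\emph{Step 5: Proof of Theorem~\ref{thm:main}.}

(a) We may assume that $Y\ne\emptyset$. Let $W$ be a closed ball containing $G(V)$, and $\sigma=1/6$. If $r_0=G(\bar v)$ with $\bar v\in\Oc$ and $DG(\bar v)K=I$, then \eqref{eq:as2} holds at $w_0=r_0$. By Lemma~\ref{lem:chart} and Lindel\"of's theorem, countably many charts capture all the points of $Y$. List their walls so that each occurs infinitely often, and join consecutive walls by passages.

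Proceeding along this list, insert before each profile $\M$ so many constant passages that its resulting index $i$ satisfies $\kappa_0/\rho_i\le\kappa(\M)$. The inserted passages satisfy this inequality automatically. Proposition~\ref{prop:global} now applies to every $r\in Y$ and every $k\le\kappa:=\kappa_0$. By \eqref{eq:kM}, $\norm{D\N}\le\nu/(2C_0\kappa_0)$.

(b) Let $Y_0$ be the union of the sets $G(c(\R))$ over all passages and of the sets $\{G(\bar v+Kb)\mid\norm b\in\{0,2\}\}$ over all walls. For $p\ge2$ this is a countable union of $C^1$ images of manifolds of dimension less than $p$, so it has measure zero.

Let $r\in Y\setminus Y_0$. By \eqref{eq:chart}, every solution of $G(\N(u))=r$ lies in a wall, at a point where $\nabla\psi=a$ and $0<\norm a<2$. Each wall contains at most two such points. The corresponding equilibria are hyperbolic by Lemma~\ref{lem:wall}(iii). By (R1), the $\omega$-limit set of an admissible solution is a nonempty connected set of such equilibria, hence a single one. By the stable manifold theorem, the convergence is exponential, and the set of points attracted to an unstable hyperbolic equilibrium has measure zero. There are only countably many of these equilibria, which proves (b).

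(c) The closed-loop Jacobian at the equilibrium is Hurwitz, hence invertible. So for $r$ near $r_0$ there is an equilibrium $(x(r),\zeta(r))$, with input $v(r)$, that is a $C^1$ function of $r$. It is a constant solution, so the tracking hypothesis gives $g(x(r))=r$. Near $(\Xi(v_0),v_0)$, the only solutions of $f_0(x,v)=0$ have $x=\Xi(v)$. Thus $G(v(r))=r$, and differentiation gives $DG(v_0)Dv(r_0)=I$. Hence $r_0\in Y$. \hfill$\blacksquare$

\medskip
\emph{Step 6: Proof of Theorem~\ref{thm:robust}.}

By Lemma~\ref{lem:chart} and compactness, finitely many charts $(\bar v_j,K_j)$, $1\le j\le J$, capture all the points of $W$. Let $\sigma$ be the least of their ratios $\mu/\Lambda$. Let $\M_{2j-1}$ be the wall of the $j$th chart, and $\M_{2j}$ a passage from $\bar v_j$ to $\bar v_{j+1}$, where $\bar v_{J+1}=\bar v_1$. Continue the sequence with period $2J$. Let $\kappa$ be the least of $\kappa_0,\kappa(\M_1),\dots,\kappa(\M_{2J})$.

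(a) Proposition~\ref{prop:global} gives regulation. In its proof, take $t'=T$ and $i_1\le i_0+2J$. By \eqref{eq:k0} we have $\norm{u(T)}\le\norm{u_0}+1$, so $\rho_{i_0}\le\Gamma(1+\norm{u_0})$. The constants $C^{(i)}$ take finitely many values and the $\rho_i$ grow geometrically. So \eqref{eq:sum} is at most $C(1+\norm{u_0})$. The interval $[0,T]$ contributes at most $\kappa C_0^2T$.

(b) Let $R=\rho_{2J+1}$. Then $\N=\bar v_1$ both for $R/\Gamma\le\norm u\le R$ and on $Z_0$. So $v$ is constant near any reset time. In particular $v$ is $C^1$, and Proposition~\ref{prop:wp} remains valid with the same proof. Until the first reset, if there is one, the solution coincides with a solution from (a), with $\norm{u_0}<R$.

Suppose that a reset occurs at time $t_r$, and put $t'=\max\{t_r,T\}$. By \eqref{eq:k0}, $\norm u<1/\Gamma$ on $[t_r,t']$. The proof of Proposition~\ref{prop:global} therefore applies from time $t'$, with $i_0=0$ and $i_1\le2J-1$. It gives $\norm u\le\rho_{2J}<R$ from then on, so there is no further reset. It also gives the convergence statements. Adding \eqref{eq:sum} to the bounds on $[0,t_r]$ and $[0,T]$ yields \eqref{eq:aw}, after enlarging $C$.

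(c) For small $\varepsilon$, Lemma~\ref{lem:chart} shows that the same $J$ pairs are charts for $\tilde E$, with the same constants, and that they capture all of $W$. Passages do not depend on the plant. So the proofs of (a) and (b) apply to the new plant with the same $\N$ and $R$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Chang(1972)]{Chang1972} K.~W.~Chang. ``Singular perturbations of a general boundary value problem,'' \emph{SIAM J. Math. Anal.}, vol.~3, pp.~520--526, 1972.

\bibitem[Davison(1976)]{Davison1976} E.~J.~Davison. ``Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem,'' \emph{IEEE Trans. Automat. Control}, vol.~21, pp.~35--47, 1976.

\bibitem[Desoer and Lin(1985)]{Desoer1985} C.~A.~Desoer and C.-A.~Lin. ``Tracking and disturbance rejection of MIMO nonlinear systems with PI controller,'' \emph{IEEE Trans. Automat. Control}, vol.~30, pp.~861--867, 1985.

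\bibitem[Francis and Wonham(1975)]{Francis1975} B.~A.~Francis and W.~M.~Wonham. ``The internal model principle for linear multivariable regulators,'' \emph{Appl. Math. Optim.}, vol.~2, pp.~170--194, 1975.

\bibitem[Guiver et~al.(2017)]{Guiver2017} C.~Guiver, H.~Logemann and S.~Townley. ``Low-gain integral control for multi-input multi-output linear systems with input nonlinearities,'' \emph{IEEE Trans. Automat. Control}, vol.~62, pp.~4776--4783, 2017.

\bibitem[Khalil(2002)]{Khalil2002} H.~K.~Khalil. \emph{Nonlinear Systems}, 3rd ed. Prentice-Hall, 2002.

\bibitem[Koppel(1982)]{Koppel1982} L.~B.~Koppel. ``Input multiplicities in nonlinear, multivariable control systems,'' \emph{AIChE Journal}, vol.~28, pp.~935--945, 1982.

\bibitem[Lorenzetti and Weiss(2022)]{LW2022} P.~Lorenzetti and G.~Weiss. ``PI control of stable nonlinear plants using projected dynamical systems,'' arXiv:2207.08771, 2022.

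\bibitem[Lorenzetti and Weiss(2023)]{LW2023} P.~Lorenzetti and G.~Weiss. ``Saturating PI control of stable nonlinear systems using singular perturbations,'' \emph{IEEE Trans. Automat. Control}, vol.~68, pp.~867--882, 2023.

\bibitem[Lovelett et~al.(2022)]{Lovelett2022} R.~J.~Lovelett, Y.~M.~Psarellis, I.~G.~Kevrekidis and M.~Morari. ``A note on the control of processes exhibiting input multiplicity,'' arXiv:2210.01965, 2022.

\bibitem[M{\aa}rtensson(1985)]{Martensson1985} B.~M{\aa}rtensson. ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol.~6, pp.~87--91, 1985.

\bibitem[Morari(1985)]{Morari1985} M.~Morari. ``Robust stability of systems with integral control,'' \emph{IEEE Trans. Automat. Control}, vol.~30, pp.~574--577, 1985.

\bibitem[Nemirovski and Yudin(1983)]{NY1983} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

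\bibitem[Nussbaum(1983)]{Nussbaum1983} R.~D.~Nussbaum. ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Systems Control Lett.}, vol.~3, pp.~243--246, 1983.

\bibitem[Ortega et~al.(2002)]{Ortega2002} R.~Ortega, A.~Astolfi and N.~E.~Barabanov. ``Nonlinear PI control of uncertain systems: an alternative to parameter adaptation,'' \emph{Systems Control Lett.}, vol.~47, pp.~259--278, 2002.

\bibitem[Robinson(1992)]{Robinson1992} S.~M.~Robinson. ``Normal maps induced by linear transformations,'' \emph{Math. Oper. Res.}, vol.~17, pp.~691--714, 1992.

\bibitem[Simpson-Porco(2021)]{SP2021} J.~W.~Simpson-Porco. ``Analysis and synthesis of low-gain integral controllers for nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~66, pp.~4148--4159, 2021. Also arXiv:2003.01348.

\bibitem[Simpson-Porco(2022)]{SP2022} J.~W.~Simpson-Porco. ``Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~788--793, 2022.

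\bibitem[Vanspranghe et~al.(2025)]{Vans2025} N.~Vanspranghe, P.~Lorenzetti, L.~Paunonen and G.~Weiss. ``Projected integral control of impedance passive nonlinear systems,'' arXiv:2506.14267, 2025.

\end{thebibliography}
\end{document}
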